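# The smoothed point-wise complexity of the rank-two relaxed parallel splitting augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Ma, Xu and Yuan proposed a parallel splitting augmented Lagrangian method for $p$-block separable convex programs, in which a rank-two correction permits any step size in $(0,2)$. Their point-wise estimate gives a root-mean-square residual $\varepsilon$ after $O(\varepsilon^{-2})$ iterations. We determine how far this can be improved when the linear cost terms and the right-hand side per block carry Gaussian perturbations. We assume bounds on the blocks, the multiplier and the initial error. The number of constraints, the noise level, the parameters of the method and the failure probability are held fixed.

For arbitrary convex costs, the unmodified method then needs only
$$O\big(p\log(1+\varepsilon^{-2/3}/p)\big)$$
iterations. Thus its squared residual after $N$ iterations is $O(N^{-3})$ uniformly in $p$, instead of $O(N^{-1})$. A random linear program with one constraint attains this order from a suitable starting point, for all large $p$ and small $\varepsilon$. On the same program, with prescribed step sizes in $[0,2]$ and $p\to\infty$, no correction confined to a fixed subspace of dimension $o(p)$ improves the exponent $2/3$, even if it is computed with knowledge of the solution.

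## 1 Introduction

Consider the separable convex program
$$\min\Big\{\sum_{i=1}^p\theta_i(x_i)\ \Big|\ \sum_{i=1}^pA_ix_i=b,\ x_i\in\mathcal X_i\Big\}.\tag{1.1}$$
Here $p\ge2$, each $\theta_i$ is closed, proper and convex, each $\mathcal X_i$ is closed and convex, and each $A_i\in\mathbb R^{m\times n_i}$ has full column rank. We write $q=p+1$ and use $|\cdot|$ for the Euclidean norm.

The direct Jacobian splitting of the augmented Lagrangian method (ALM) may diverge on (1.1). It can be repaired by a small step size [14] or by large proximal terms [9], and both conditions deteriorate as $p$ grows. He, Ma, Xu and Yuan [15] avoided such conditions by a rank-two correction. Their method acts on $\xi=(y_1,\dots,y_p,\lambda)$, where $y_i\in\mathbb R^m$ takes the place of $A_ix_i$. After dividing the objective by the penalty parameter, it reads
$$
\begin{cases}
\tilde x_i^k=\arg\min\big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\tfrac12|A_ix_i-y_i^k|^2\ \big|\ x_i\in\mathcal X_i\big\},\\[2pt]
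\tilde y_i^k=A_i\tilde x_i^k,\qquad t^k=\tfrac1q\big(\sum_{i=1}^p\tilde y_i^k-b\big),\\[2pt]
y_i^{k+1}=y_i^k-\alpha(y_i^k-\tilde y_i^k)-\alpha t^k,\qquad \lambda^{k+1}=\lambda^k-\alpha t^k,
\end{cases}\tag{1.2}
$$
with $\alpha\in(0,2)$. Its natural norm and root-mean-square residual are given by
$$\|\xi\|_{\mathcal H}^2=\sum_{i=1}^p|y_i|^2+\Big|\sum_{i=1}^py_i\Big|^2+q|\lambda|^2,\qquad
R_k^2=\frac1q\Big(\sum_{i=1}^p|y_i^k-\tilde y_i^k|^2+\Big|\sum_{i=1}^py_i^k-b\Big|^2\Big).\tag{1.3}$$
One has $\|\xi^k-\xi^{k+1}\|_{\mathcal H}^2=\alpha^2qR_k^2$. The point-wise estimate [15, Theorem 5.3] therefore states that, for every saddle point $\xi^*$,
$$R_N^2\le\frac{\|\xi^0-\xi^*\|_{\mathcal H}^2/q}{\alpha(2-\alpha)(N+1)}.\tag{1.4}$$

The experiments in [15] are much better than (1.4). On random exchange problems, the iteration count stays between 60 and 68 while $p$ grows from 100 to 1000. This suggests two questions. How does the complexity of (1.2) on typical data depend on the accuracy and on $p$? Could another low-rank correction do better?

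Worst-case theory does not answer them. The order $N^{-1/2}$ of the residual is sharp for the proximal point method and the alternating direction method of multipliers [6, 8, 12]. Halpern acceleration gives $N^{-1}$, which Chen, Sun, Yuan, Zhang and Zhao [6] show to be minimax optimal in a linear-span model. Linear rates are known under error bounds or strict complementarity [10, 13], with constants that depend on the instance.

Mignot's differentiability theorem [16], combined with Rockafellar's analysis [17], gives eventual linear convergence of proximal point iterations for almost every solvable linear perturbation. It does not bound the rate or the time at which it sets in. The closest quantitative results that we know follow the probabilistic viewpoint of smoothed analysis [18]. Anagnostides and Sandholm [1] treat matrix games, and Xiong [20] treats a restarted primal-dual method for linear programs. Both obtain polynomial upper bounds by randomizing the matrix.

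We leave the matrices unperturbed and allow arbitrary convex costs on bounded blocks. Only the linear terms and the right-hand side are random. With the remaining parameters fixed, we show that the complexity of (1.2) has the exact order
$$\mathcal N(\varepsilon,p):=q\log\Big(1+\frac{\varepsilon^{-2/3}}{q}\Big).\tag{1.5}$$
This order is independent of $p$ down to the accuracy $p^{-3/2}$. Below that accuracy, each further digit can cost a multiple of $p$ iterations. We also show that the exponent $2/3$ is a limit for all low-rank corrections of the same parallel step.

Section 2 describes the model and collects some tools, and Section 3 states the results. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 The perturbed model

We apply (1.2) to
$$\min\Big\{\sum_{i=1}^p\big(\theta_i(x_i)-c_i^TA_ix_i\big)\ \Big|\ \sum_{i=1}^pA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\qquad b=q\bar b,\tag{2.1}$$
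under the following assumptions.

- **(A1)** The data $\theta_i,\mathcal X_i,A_i$ are deterministic, $\mathcal X_i\cap\operatorname{dom}\theta_i\ne\emptyset$, and $|A_ix_i|\le1$ on $\mathcal X_i$.
- **(A2)** The vectors $c_1,\dots,c_p,\bar b$ are independent, with $c_i\sim N(0,\sigma_c^2I_m)$ and $\bar b\sim N(b_0,\sigma_b^2I_m)$.

Put $\sigma=\min\{\sigma_c,\sigma_b,1\}>0$. Note that $b$ is perturbed on the scale $p$, which is the scale of $\sum_iA_ix_i$.

Let $L\ge1$. A starting point $\xi^0$ is **$L$-admissible** if (2.1) has a saddle point $\xi^*=(A_1x_1^*,\dots,A_px_p^*,\lambda^*)$ with
$$|\lambda^*|\le L,\qquad\|\xi^0-\xi^*\|_{\mathcal H}\le2L\sqrt q .$$
If no saddle point has $|\lambda^*|\le L$, there is no admissible point and our upper bound asserts nothing.

### 2.2 A symmetric form of the iteration

Let $f_i(y)=\min\{\theta_i(x_i)\mid x_i\in\mathcal X_i,\ A_ix_i=y\}$. This function is closed, proper and convex, with domain in the unit ball. Its conjugate $g_i=f_i^*$ is therefore finite and 1-Lipschitz.

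Add a block with index $0$ by setting
$$y_0=b-\sum_{i=1}^py_i,\qquad \tilde y_0=0,\qquad c_0=0,$$
and let $f_0$ be the indicator function of $\{0\}$. For tuples $u=(u_0,\dots,u_p)$ write
$$\langle u,v\rangle=\frac1q\sum_{i=0}^pu_i^Tv_i,\qquad\|u\|^2=\langle u,u\rangle,\qquad\bar u=\frac1q\sum_{i=0}^pu_i .$$
A vector of $\mathbb R^m$ is identified with the corresponding constant tuple.

The tuple $y^k$ has mean $\bar b$, and $s^k:=y^k-\tilde y^k+t^k$ has mean zero. The scheme (1.2) becomes
$$y^{k+1}=y^k-\alpha s^k,\qquad\lambda^{k+1}=\lambda^k-\alpha t^k,\qquad\lambda^k-t^k+s^k\in\partial F(\tilde y^k),\tag{2.2}$$
where $F(y)=\frac1q\sum_{i=0}^p(f_i(y_i)-c_i^Ty_i)$ and the subdifferential refers to $\langle\cdot,\cdot\rangle$. This is Spingarn's decomposition method [19] for $q$ blocks, relaxed as in [11]. With $z^k=y^k+\lambda^k$ and $r^k=s^k+t^k$, we have
$$z^{k+1}=z^k-\alpha r^k,\qquad R_k^2=\|r^k\|^2=\|s^k\|^2+|t^k|^2,\qquad\|\xi^k-\xi^*\|_{\mathcal H}^2=q\|z^k-z^*\|^2 .$$

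The **equal-share point** $y_i^0=\bar b$, $\lambda^0=0$ satisfies $\|z^0-z^*\|^2\le1+|\lambda^*|^2$. Hence it is $L$-admissible whenever some saddle point has $|\lambda^*|\le L$.

Given a saddle point, define
$$v^k=\tilde y^k-y^*,\qquad\mu^k=\lambda^k-t^k-\lambda^*,\qquad\Phi(v)=F(y^*+v)-F(y^*)-\langle\lambda^*,v\rangle .$$
The conjugate of $\Phi$ is
$$\Phi^*(w)=\frac1q\sum_{i=1}^p\big[g_i(\lambda^*+c_i+w_i)-g_i(\lambda^*+c_i)-w_i^Ty_i^*\big].\tag{2.3}$$
Both $\Phi$ and $\Phi^*$ are nonnegative and vanish at $0$. The mean of $v^k$ is $t^k$, and $\mu^k+s^k\in\partial\Phi(v^k)$. Consequently,
$$\Phi(v^k)+\Phi^*(\mu^k+s^k)=(\mu^k)^Tt^k+\langle s^k,v^k\rangle .\tag{2.4}$$

The first two inequalities below are those of [15, Theorems 4.1 and 5.2]. From now on $\gamma=\alpha(2-\alpha)\le1$.

**Lemma 2.1.** *For all $k\ge0$,*
$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\gamma R_k^2,\qquad R_{k+1}^2\le R_k^2-\frac{2-\alpha}{\alpha}\|r^{k+1}-r^k\|^2,$$
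*and $|\mu^k|\le\|z^k-z^*\|$.*

*Proof.* Let $\Delta$ denote the difference between two states. By (2.2) and the monotonicity of $\partial F$,
$$0\le\langle\Delta y-\Delta s+\Delta t,\ \Delta\lambda-\Delta t+\Delta s\rangle=\langle\Delta z-\Delta r,\Delta r\rangle .$$
Compare $z^k$ with $z^*$, where $r=0$. This gives the first inequality, and also $\|z^k-z^*-r^k\|\le\|z^k-z^*\|$. The mean of $z^k-z^*-r^k$ is $\mu^k$, so the third inequality follows. Comparing $z^{k+1}$ with $z^k$ gives $\alpha\langle r^k,\Delta r\rangle\le-\|\Delta r\|^2$, which is the second. ∎

### 2.3 Two lemmas on Gaussian perturbations

In this subsection $X$ is a Gaussian vector in $(\mathbb R^m)^n$ with covariance $\varsigma^2I$, where $\varsigma\ge\sigma$. Let $B_h$ be the set of points of $(\mathbb R^m)^n$ whose $n$ blocks all have norm at most $h$.

**Lemma 2.2.** *Let $\psi$ be a finite convex function whose subgradients lie in $B_h$. For every Borel set $S$,*
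$$\mathbb P\big(X+\nabla\psi(X)\in S\big)\le\mathbb P(X\in S)+2n\sqrt m\,h/\sigma .$$

*Proof.* The gradient exists almost everywhere. We may assume $h\le\sigma$ and $\mathbb EX=0$. Let $\phi$ be the density of $X$, and put
$$\phi_-(x)=\phi(x)\exp\Big(-\sum_{i=1}^n\frac{2h|x_i|+h^2}{2\varsigma^2}\Big).$$
Then $\phi_-(x)\le\phi(x+u)$ for all $u\in B_h$, and
$$\int(\phi-\phi_-)\le n\Big(\frac{h\sqrt m}{\varsigma}+\frac{h^2}{2\varsigma^2}\Big)\le\frac{2n\sqrt m\,h}{\sigma}.$$
The resolvent $J=(I+\partial\psi)^{-1}$ is 1-Lipschitz, and $w-Jw\in B_h$. By the area formula,
$$\int_{J(S)}\phi_-\le\int_S\phi_-(Jw)\,dw\le\int_S\phi .$$
Finally, $X+\nabla\psi(X)\in S$ implies $X\in J(S)$. ∎

We say that $\varphi$ has **$\tau$-growth** if there is a point $x^\circ$ such that $\varphi(x)\ge\varphi(x^\circ)+\frac\tau2|x-x^\circ|^2$ for all $x$. In that case $x^\circ$ is the only minimizer.

**Lemma 2.3.** *Let $\varphi$ be proper and lower semicontinuous, with domain in $B_h$, and let $\tau>0$. Then $x\mapsto\varphi(x)-X^Tx$ has $\tau$-growth with probability at least $1-2n\sqrt m\,\tau h/\sigma$.*

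*Proof.* Let $S$ be the set of vectors $w$ for which $\varphi(x)-w^Tx$ has $\tau$-growth. It is closed, by compactness and lower semicontinuity. Define
$$\psi(w)=\max_x\big\{w^Tx-\varphi(x)+\tfrac\tau2|x|^2\big\}.$$
This function is convex, with subgradients in $B_h$. Where it is differentiable, the maximizer is $x^\circ=\nabla\psi(w)$. Expanding $|x|^2$ around $x^\circ$ shows that $w+\tau x^\circ\in S$. Thus $X+\tau\nabla\psi(X)\in S$ almost surely, and Lemma 2.2 applies to $\tau\psi$. ∎

Contact-set arguments of this kind are familiar from Jensen's lemma and from proofs of Alexandrov's theorem [2, 7]. Lemma 2.3 is also a continuous analogue of the winner-gap estimate in [3].

## 3 Main results and remarks

### 3.1 The upper bound

**Theorem 3.1.** *Assume (A1) and (A2). Let $L\ge1$, $\eta\in(0,1)$ and $\varepsilon\in(0,1]$. With probability at least $1-\eta$, the following holds for every $\alpha\in(0,2)$ and every $L$-admissible starting point: the method (1.2) satisfies $R_N\le\varepsilon$ whenever*
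$$N\ge C\,\mathcal N(\varepsilon,p),\qquad C=\frac{C_0\,m^{7/2}L^3}{\alpha(2-\alpha)\,\sigma^4\eta^4}.$$
*Here $C_0$ is an absolute constant. A single event serves for all $\varepsilon\le q^{-3/2}$.*

**Remark 1.** Since $\mathcal N(\varepsilon,p)\le\varepsilon^{-2/3}$, for each $N\ge C$ we have $R_N^2\le(C/N)^3$ with probability at least $1-\eta$. This replaces the order $1/N$ in (1.4). The constant does not depend on $p$, on the functions $\theta_i$, or on any condition number of the $A_i$.

**Remark 2.** The residual also controls the last predictor $\tilde x^N$. Its infeasibility divided by $q$ is $|t^N|\le R_N$. Its objective error divided by $q$ is $\Phi(v^N)+(\lambda^*)^Tt^N$. By (2.4), $|\mu^N|\le2L$ and $\|v^N\|\le2$, this error is at most $5LR_N$ in absolute value.

Averaging loses this gain. The average of $t^0,\dots,t^N$ equals $(\lambda^0-\lambda^{N+1})/(\alpha(N+1))$, which has exact order $1/N$ unless $\lambda^k\to\lambda^0$.

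### 3.2 The lower bounds

Our example is the linear exchange problem
$$\min\Big\{-\sum_{i=1}^pc_ix_i\ \Big|\ \sum_{i=1}^px_i=b,\ -1\le x_i\le1\Big\},\tag{3.1}$$
with $m=1$ and with (A2) for $b_0=0$. All probabilities concerning (3.1) are conditional on $|b|\le p/2$. This event has probability at least $\mathbb P(|\bar b|\le1/3)$, which is positive and independent of $p$.

**Theorem 3.2.** *Let $\eta\in(0,1)$ and $L=\max\{1,2\sigma_c\}$. There are $\kappa>0$ and $p_0$, depending only on $\eta,\sigma_c,\sigma_b$, with the following property. If $p\ge p_0$ and $0<\varepsilon\le\kappa$, then with probability at least $1-\eta$ the problem (3.1) has an $L$-admissible starting point from which (1.2) satisfies*
$$R_N>\varepsilon\qquad\text{for all }N<\kappa\,\mathcal N(\varepsilon,p)\text{ and all }\alpha\in(0,2).$$

We next allow other corrections. Let $\mathcal U\subseteq\mathbb R^p$ be a deterministic subspace containing $\mathbf 1=(1,\dots,1)$. A **$\mathcal U$-corrected scheme** for (3.1) computes $\tilde y^k$ as in (1.2). Its iterates $y^k=(y_1^k,\dots,y_p^k)$ need only satisfy
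$$y^0\in\mathcal U,\qquad y^{k+1}\in y^k-\alpha_k(y^k-\tilde y^k)+\mathcal U,\qquad\alpha_k\in[0,2].\tag{3.2}$$
The elements of $\mathcal U$ and all the multipliers $\lambda^k$ may depend on the data in any way. The residual is still given by (1.3).

From the equal-share point, (1.2) is such a scheme with $\mathcal U=\mathbb R\mathbf 1$. More generally, (3.2) covers every relaxation matrix that differs from the identity by a fixed matrix of rank $d$, with $\dim\mathcal U\le d+1$.

**Theorem 3.3.** *Consider the problem (3.1).*

1. *Let $\eta\in(0,1)$. There are $\kappa>0$ and $p_0$, depending only on $\eta$ and $\sigma_c$, such that for $p\ge p_0$ and $N+1\le\kappa q$, with probability at least $1-\eta$, every $\mathbb R\mathbf 1$-corrected scheme satisfies*
$$R_N\ge\kappa(N+1)^{-3/2}.\tag{3.3}$$
2. *There is $\kappa>0$, depending only on $\sigma_c$ and $\sigma_b$, with the following property. Fix $N$ and $\alpha_0,\dots,\alpha_{N-1}$, and let $\dim\mathcal U_p=o(p)$. With probability tending to one as $p\to\infty$, every $\mathcal U_p$-corrected scheme with these step sizes satisfies (3.3).*

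**Remark 3.** A scheme may take $\lambda^k=\lambda^*$ from the start. So even exact knowledge of the multiplier does not improve the exponent that the rank-two correction achieves.

## 4 Convergence rate

We first bound the time needed to halve the residual in terms of $\Phi(v^k)$ and $\mu^k$. We then estimate these two quantities on the perturbed problem.

### 4.1 Halving the residual

**Lemma 4.1.** *Let $\delta>0$ and $\Theta\ge1$. Suppose that*
$$\max\{\Phi(v^k),|\mu^k|^2\}\le\Theta\delta^2\quad\text{whenever }R_k\le\delta.\tag{4.1}$$
*Then at most $193\,\Theta/\gamma$ indices $k$ satisfy $\delta/2<R_k\le\delta$.*

*Proof.* Write $\Delta s^k=s^{k+1}-s^k$, and similarly for $t$ and $r$. By (2.2),
$$v^{k+1}-v^k=-\alpha s^{k+1}+(\alpha-1)\Delta s^k+\Delta t^k,\qquad\mu^{k+1}-\mu^k=-\alpha t^{k+1}+(\alpha-1)\Delta t^k .$$
Since $\mu^{k+1}+s^{k+1}\in\partial\Phi(v^{k+1})$,
$$\Phi(v^{k+1})-\Phi(v^k)\le-\alpha\|s^{k+1}\|^2+(\alpha-1)\langle s^{k+1},\Delta s^k\rangle+(\mu^{k+1})^T\Delta t^k .$$
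Moreover,
$$(\mu^{k+1})^Tt^{k+1}-(\mu^k)^Tt^k=-\alpha|t^{k+1}|^2+(\alpha-1)(t^{k+1})^T\Delta t^k+(\mu^k)^T\Delta t^k .$$
Add these relations and put $E_k=\Phi(v^k)+(\mu^k)^Tt^k$. Then
$$\alpha R_{k+1}^2\le E_k-E_{k+1}+\big(|\mu^k|+|\mu^{k+1}|+R_{k+1}\big)\|\Delta r^k\|.\tag{4.2}$$

Because $R_k$ is nonincreasing, the indices in question are consecutive. Let $K,\dots,K+T$ be among them. By (4.1), $E_K-E_{K+T}\le3\Theta\delta^2$. By Lemma 2.1,
$$\sum_{k\ge K}\|\Delta r^k\|^2\le\frac{\alpha\delta^2}{2-\alpha}.$$
Sum (4.2) over $K\le k<K+T$, apply the Cauchy–Schwarz inequality, and divide by $\delta^2$:
$$\frac{\alpha T}4\le3\Theta+3\sqrt{\frac{\Theta\alpha T}{2-\alpha}}\le3\Theta+\frac{\alpha T}8+\frac{18\Theta}{2-\alpha}.$$
Hence $T\le192\,\Theta/\gamma$, and $T+1\le193\,\Theta/\gamma$. ∎

### 4.2 Growth properties of the perturbed problem

For the rest of this section, set
$$a=\frac{\eta\sigma}{24L\sqrt m}\le\frac1{24},\qquad\tau=\frac aq .$$
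Lemma 2.3 cannot be applied directly to the Lagrangian, because the saddle point depends on the perturbation. We absorb one half of the saddle point into the random data. By Lemma 2.2, this barely changes their distribution.

**Lemma 4.2.** *There is an event $\mathcal E$ of probability at least $1-\eta/2$ on which every saddle point with $|\lambda^*|\le L$ satisfies*
$$\Phi(v)+\frac1{2a}|\bar v|^2\ge\frac\tau2\|v\|^2,\tag{4.3}$$
$$\Phi^*(\mu+s)+\frac1{2\tau}\|s\|^2\ge\frac a2|\mu|^2,\tag{4.4}$$
*for all tuples $v,s$ and all $\mu\in\mathbb R^m$ with $|\lambda^*+\mu|\le3L$.*

*Proof.* We begin with (4.3). Let $S_1$ be the closed set of pairs $(c,b')$ for which
$$(y_1,\dots,y_p)\mapsto\sum_{i=1}^p\big(f_i(y_i)-c_i^Ty_i\big)+\frac q{2a}\Big|\frac1q\sum_{i=1}^py_i-b'\Big|^2\tag{4.5}$$
has $\tau$-growth. Lemma 2.3, applied to $c$ with $\bar b$ fixed, gives
$$\mathbb P\big((c,\bar b)\notin S_1\big)\le2p\sqrt m\,\tau/\sigma\le2\sqrt m\,a/\sigma .$$

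For fixed $c$, the function
$$V_c(\bar b)=\max_{|\lambda|\le L}\Big\{\lambda^T\bar b-\frac1q\sum_{i=1}^pg_i(\lambda+c_i)\Big\}$$
is convex and $L$-Lipschitz. A multiplier with $|\lambda^*|\le L$ attains this maximum, so almost surely it equals $\nabla V_c(\bar b)$. Lemma 2.2, applied to $\bar b$ with $c$ fixed, gives
$$\mathbb P\big((c,\ \bar b+a\nabla V_c(\bar b))\notin S_1\big)\le(2+2L)\sqrt m\,a/\sigma .$$
For $b'=\bar b+a\lambda^*$ and $y=y^*+v$, the function (4.5) equals $q\big(\Phi(v)+|\bar v|^2/(2a)\big)$ plus a constant. It is minimized at $v=0$, so its $\tau$-growth is (4.3).

For (4.4) we exchange the roles of $c$ and $\bar b$. Let $g_i^\tau=(f_i+\frac\tau2|\cdot|^2)^*$. Let $S_2$ be the closed set of pairs $(c',\bar b)$ for which
$$\lambda\mapsto\frac1q\sum_{i=1}^pg_i^\tau(\lambda+c_i')-\bar b^T\lambda,\qquad|\lambda|\le3L,\tag{4.6}$$
has $a$-growth. Lemma 2.3, applied to $\bar b$, gives $\mathbb P((c,\bar b)\notin S_2)\le6L\sqrt m\,a/\sigma$.

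For fixed feasible $b$, put
$$\Psi_b(c)=\max\Big\{\sum_{i=1}^p\big(c_i^Ty_i-f_i(y_i)\big)\ \Big|\ \sum_{i=1}^py_i=b\Big\},$$
and put $\Psi_b=0$ for infeasible $b$. This function is convex, and the blocks of its subgradients have norm at most one. Almost surely every primal solution $(y_1^*,\dots,y_p^*)$ equals $\nabla\Psi_b(c)$. Lemma 2.2, applied to $c$, gives
$$\mathbb P\big((c+\tau\nabla\Psi_b(c),\ \bar b)\notin S_2\big)\le(6L+2)\sqrt m\,a/\sigma .$$

For $c_i'=c_i+\tau y_i^*$ and $\lambda=\lambda^*+\mu$, completing the square shows that (4.6) equals a constant plus
$$\max_v\big\{\langle\mu,v\rangle-\Phi(v)-\tfrac\tau2\|v\|^2\big\}.$$
This maximum is nonnegative and vanishes at $\mu=0$. By $a$-growth it is at least $\frac a2|\mu|^2$. Writing $\mu=(\mu+s)-s$ shows that it is at most $\Phi^*(\mu+s)+\|s\|^2/(2\tau)$. This proves (4.4).

The two failure probabilities add up to at most $12L\sqrt m\,a/\sigma=\eta/2$. ∎

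The modulus $\tau$ has order $1/p$. The next lemma uses separability to give an estimate that is independent of $p$ on scales above $1/q$. Its proof is a leave-one-out argument, in the spirit of [5].

**Lemma 4.3.** *For each $\rho\ge1/q$ there is a random variable $W(\rho)\ge0$ with $\mathbb EW(\rho)\le18m^2/(\sigma a^2)$ such that, on $\mathcal E$, every saddle point with $|\lambda^*|\le L$ satisfies*
$$\Phi^*(w)\le\frac2\rho\|w\|^2+\rho^2W(\rho)\qquad\text{for all }w.\tag{4.7}$$

*Proof.* Let $D(\lambda)=\frac1q\sum_{j=1}^pg_j(\lambda+c_j)-\bar b^T\lambda$, so that $D(\lambda^*+\mu)-D(\lambda^*)=\Phi^*(\mu)$. Let $\lambda_{(i)}$ be the least-norm minimizer of $D(\lambda)-\frac1qg_i(\lambda+c_i)$ over $|\lambda|\le3L$. It is independent of $c_i$. By (4.4) with $s=0$, and because $g_i$ is 1-Lipschitz,
$$\frac a2|\lambda_{(i)}-\lambda^*|^2\le D(\lambda_{(i)})-D(\lambda^*)\le\frac1q|\lambda_{(i)}-\lambda^*| .$$
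Thus $|\lambda_{(i)}-\lambda^*|\le2\rho/a$ on $\mathcal E$.

Put $X_i=\lambda_{(i)}+c_i$ and $\ell=3\sqrt m\,\rho/a$. With $e_1,\dots,e_m$ the coordinate vectors, define
$$Q_i=\sum_{j=1}^m\big[g_i(X_i+\ell e_j)+g_i(X_i-\ell e_j)-2g_i(X_i)\big],\qquad W(\rho)=\frac2{q\rho^2}\sum_{i=1}^pQ_i .$$
Gaussian integration by parts shows that the second derivative of $x\mapsto\mathbb Eg_i(x+c_i)$ in each coordinate direction is at most $1/\sigma$. Conditioning on $\lambda_{(i)}$ gives $\mathbb EQ_i\le m\ell^2/\sigma$. This proves the bound on $\mathbb EW(\rho)$.

Subtract from $g_i$ a supporting affine function at $X_i$, and call the result $\hat g_i$. It is convex and nonnegative, and its values at the points $X_i\pm\ell e_j$ sum to $Q_i$. The convex hull of these points contains the ball of radius $3\rho/a$ around $X_i$. Hence $0\le\hat g_i\le Q_i$ on that ball.

Let $u=\lambda^*+c_i$. If $|w_i|\le\rho$, then $u\pm w_i$ lie in the ball. Since $y_i^*\in\partial g_i(u)$,
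$$g_i(u+w_i)-g_i(u)-w_i^Ty_i^*\le\hat g_i(u+w_i)+\hat g_i(u-w_i)-2\hat g_i(u)\le2Q_i .$$
If $|w_i|>\rho$, the left side is at most $2|w_i|\le2|w_i|^2/\rho$. Summing in (2.3) proves (4.7). ∎

**Lemma 4.4.** *On $\mathcal E$, for every run from an $L$-admissible point, condition (4.1) holds with*
$$\Theta=6q/a^2\qquad\text{for every }\delta>0,\tag{4.8}$$
*and also with*
$$\Theta=\Theta(\delta):=\Big(\frac1{a^3}+\frac{12\,W(\delta^{2/3})}a\Big)\delta^{-2/3}\qquad\text{for }q^{-3/2}\le\delta\le1.\tag{4.9}$$

*Proof.* Suppose $R_k\le\delta$, and omit the index $k$. Lemma 2.1 gives $|\mu|\le2L$, so (4.4) applies to $\mu$ and to $\mu/2$.

Put
$$U^2=\tau\|v\|^2+a|\mu|^2,\qquad Y^2=\frac{\|s\|^2}{\tau}+\frac{|t|^2}{a}\le\frac{q\delta^2}{a}.$$
Adding (4.3) and (4.4), and using (2.4), we obtain
$$\tfrac12(U^2-Y^2)\le\Phi(v)+\Phi^*(\mu+s)\le UY .$$
Therefore $U\le(1+\sqrt2)Y$. It follows that $\Phi(v)\le3Y^2$ and $|\mu|^2\le6Y^2/a$, which proves (4.8).

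For (4.9), let $\Gamma=\sup\{\Phi^*(w):\|w\|\le2\delta\}$. Fenchel's inequality gives
$$\langle s,v\rangle\le\tfrac12\big(\Phi(v)+\Gamma\big).$$
Convexity and (4.4) give
$$\frac a8|\mu|^2\le\Phi^*(\mu/2)\le\tfrac12\Phi^*(\mu+s)+\tfrac12\Phi^*(-s)\le\tfrac12\Phi^*(\mu+s)+\tfrac12\Gamma .$$
Insert these estimates and $\mu^Tt\le\frac a8|\mu|^2+2\delta^2/a$ into (2.4). The result is
$$\frac12\Phi(v)+\frac a8|\mu|^2\le\frac32\Gamma+\frac{2\delta^2}a .$$
Thus both $\Phi(v)$ and $|\mu|^2$ are at most $12\Gamma/a+16\delta^2/a^2$. Lemma 4.3 with $\rho=\delta^{2/3}$ yields $\Gamma\le(8+W(\rho))\delta^{4/3}$. Since $\delta\le1$ and $96/a+16/a^2\le a^{-3}$, we obtain (4.9). ∎

### 4.3 Proof of Theorem 3.1

Let $x=\varepsilon^{-2/3}/q$. Among the numbers $\delta=2^{-j}$, $j\ge0$, call $\delta$ *coarse* if $\delta>\max\{\varepsilon,q^{-3/2}\}$, and *fine* if $\varepsilon<\delta\le q^{-3/2}$.

Lemma 4.3 gives $\mathbb E\Theta(\delta)\le217m^2\delta^{-2/3}/(\sigma a^3)$ for coarse $\delta$. The sum of $\delta^{-2/3}$ over the coarse scales is at most $3q\min\{x,1\}$. By Markov's inequality, with probability at least $1-\eta/2$,
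$$\sum_{\delta\text{ coarse}}\Theta(\delta)\le\frac{1302\,m^2}{\eta\sigma a^3}\,q\min\{x,1\}.$$
Intersect this event with $\mathcal E$. The intersection has probability at least $1-\eta$. It does not depend on $\alpha$ or $\xi^0$, and it is the same for all $\varepsilon\le q^{-3/2}$.

There are no fine scales if $x\le1$, and at most $1+\frac32\log_2x$ otherwise. In both cases their number is at most $\frac52\log_2(1+x)$. Also, $\min\{x,1\}\le\log_2(1+x)$.

By Lemma 2.1, at most $4L^2/\gamma$ indices have $R_k>1$. Every other index with $R_k>\varepsilon$ satisfies $\delta/2<R_k\le\delta$ for a coarse or fine $\delta$. Lemmas 4.1 and 4.4 therefore give
$$\#\{k:R_k>\varepsilon\}\le\frac{4L^2}\gamma+\frac{193}\gamma\Big(\frac{1302\,m^2}{\eta\sigma a^3}+\frac{15}{a^2}\Big)q\log_2(1+x).$$
Now substitute the value of $a$, and use $q\log_2(1+x)\ge1$ and the monotonicity of $R_k$. ∎

## 5 Lower bounds

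Throughout this section we consider (3.1). Let $\Pi$ be the projection onto $[-1,1]$. A $\mathcal U$-corrected scheme satisfies
$$\tilde y_i^k=\Pi(z_i^k+c_i),\qquad z_i^0=\omega_i^0,\qquad z_i^{k+1}=(1-\alpha_k)z_i^k+\alpha_k\Pi(z_i^k+c_i)+\omega_i^{k+1},\tag{5.1}$$
where $z_i^k=y_i^k+\lambda^k$ and $\omega^k\in\mathcal U$.

For $\alpha\in[0,2]$, the expression $(1-\alpha)z+\alpha\Pi(z+c)$ is 1-Lipschitz in $z$ and 2-Lipschitz in $c$. By induction,
$$\text{for given }\omega_i^0,\dots,\omega_i^N,\text{ the value }\tilde y_i^N\text{ is a }(2N+1)\text{-Lipschitz function of }c_i.\tag{5.2}$$

Call block $i$ **$h$-wrong** if either
$$\lambda^N+c_i\ge h\ \text{ and }\ \tilde y_i^N<1,\qquad\text{or}\qquad\lambda^N+c_i\le-h\ \text{ and }\ \tilde y_i^N>-1.$$
By (5.1), such a block has $|y_i^N-\tilde y_i^N|\ge h$. Also, $-t^N$ is the mean of the tuple $y^N-\tilde y^N$. Hence every scheme satisfies
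$$R_N^2\ge\frac{h^2}q\,\#\{h\text{-wrong blocks}\},\qquad R_N\ge|t^N|.\tag{5.3}$$

### 5.1 The costs near the margin

Order the costs as $c_{(1)}>\dots>c_{(p)}$, and let $j=\lceil(p+b)/2\rceil$. The solution of (3.1) equals $1$ on the ranks below $j$ and $-1$ on the ranks above $j$. Its value at rank $j$ is $b+p-2j+1$, and $\lambda^*=-c_{(j)}$ is a multiplier.

**Lemma 5.1.** *Let $\nu\in(0,1)$, $p\ge p_0(\nu)$ and $|b|\le p/2$. Let $n$ be an integer with $1\le n\le p/40$, and put $\pi_l=c_{(j+ln)}$ for $-4\le l\le4$. With probability at least $1-10\nu$ over $c$,*
$$|\pi_0|\le2\sigma_c,\qquad\pi_l-\pi_{l+1}\ge\frac{2\nu\sigma_cn}q\quad(-4\le l\le3),\qquad\pi_{-4}-\pi_4\le\frac{48\sigma_cn}{\nu q}.$$

*Proof.* Apply the distribution function of $c_i$, which gives $p$ independent uniform variables. The gap between two order statistics whose ranks differ by $n$ is distributed as the $n$th smallest of these variables.

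This gap is at most $\nu n/q$ with probability $\mathbb P(\mathrm{Bin}(p,\nu n/q)\ge n)\le\nu$. The gap across $8n$ ranks has mean $8n/q$, so it exceeds $8n/(\nu q)$ with probability at most $\nu$.

All ranks involved lie in $[0.15p,\,0.85p+1]$. For large $p$, the corresponding uniform variables lie in $[0.1,0.9]$ with probability at least $1-\nu$. On the corresponding interval of costs, which is contained in $[-2\sigma_c,2\sigma_c]$, the Gaussian density lies between $1/(6\sigma_c)$ and $1/(2\sigma_c)$. Transforming back proves the lemma. ∎

### 5.2 Proof of Theorem 3.3

*Part 1.* Let $\nu=\eta/10$ and $\kappa_0=\min\{\nu/(48\sigma_c),1/80\}$. Suppose $2N+1\le\kappa_0q$. Apply Lemma 5.1 with
$$n=\Big\lfloor\frac{\kappa_0q}{2N+1}\Big\rfloor,\qquad h=\frac{2\nu\sigma_cn}q .$$
Then $(2N+1)(\pi_{-4}-\pi_4)\le1$. There are three cases.

- Suppose $\pi_2\le-\lambda^N\le\pi_{-2}$. The ranks $j-4n,\dots,j-3n$ have $\lambda^N+c_i\ge h$, and the ranks $j+3n,\dots,j+4n$ have $\lambda^N+c_i\le-h$. All blocks receive the same $\omega_i^k$. By (5.2), the predictors of these blocks differ by at most $1$. Hence one of the two groups consists entirely of $h$-wrong blocks.
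- Suppose $-\lambda^N<\pi_2$. All ranks up to $j+n$ have $\lambda^N+c_i\ge h$. If fewer than $n/2$ of them are $h$-wrong, then $\sum_i\tilde y_i^N\ge2(j+n/2)-p\ge b+n$.
- Suppose $-\lambda^N>\pi_{-2}$. All ranks from $j-n$ on have $\lambda^N+c_i\le-h$. If fewer than $n/2$ of them are $h$-wrong, then $\sum_i\tilde y_i^N\le2(j-1)-p-n\le b-n$.

In every case, (5.3) gives
$$R_N^2\ge\min\Big\{\frac{nh^2}{2q},\frac{n^2}{q^2}\Big\}\ge\min\{2\nu^2\sigma_c^2,1\}\Big(\frac nq\Big)^3 .$$
Since $n/q\ge\kappa_0/(4(N+1))$, part 1 follows.

*Part 2.* Put $h=\sigma/(4(2N+1))$. By (5.1), the set of $h$-wrong blocks is determined by $c$ and the parameter
$$\vartheta=(\omega^0,\dots,\omega^N,\lambda^N)\in\mathcal U_p^{N+1}\times\mathbb R .$$
This parameter space has dimension $d=o(p)$. Let $\chi_i(\vartheta)$ be the indicator that block $i$ is $h$-wrong. For fixed $\vartheta$, it depends only on $c_i$.

Fix $\vartheta$ with $|\lambda^N|\le3\sigma_c$, and consider the intervals $-\lambda^N+[h,2h]$ and $-\lambda^N-[h,2h]$. By (5.2), the function $c_i\mapsto\tilde y_i^N$ cannot take both the value $1$ on the first interval and the value $-1$ on the second. So block $i$ is $h$-wrong throughout one of them. Both intervals lie in $[-4\sigma_c,4\sigma_c]$. If $\phi_0$ is the minimum of the density of $c_i$ there, then
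$$\mathbb E\chi_i(\vartheta)\ge\phi_0h .$$

The scheme may choose $\vartheta$ after seeing $c$, so we need a uniform estimate. For fixed $c$, the quantity $z_i^k$ equals one of at most $3^k$ affine functions of $\vartheta$. Which one is decided by the signs of $z_i^l+c_i\pm1$ for $l<k$. Hence $\chi_i(\vartheta)$ is determined by the signs of at most $3^{N+2}$ affine functions.

A family of $K\ge d$ affine functions on $\mathbb R^d$ has at most $\sum_{l\le d}2^l\binom Kl\le(2eK/d)^d$ sign patterns. The vector $(\chi_i(\vartheta))_{i\le p}$ therefore takes at most $S=(2e\,3^{N+2}p/d)^d$ values, and $\log S=o(p)$. Symmetrization and the maximal inequality for finitely many Rademacher sums [4] give
$$\mathbb E\sup_\vartheta\Big|\frac1p\sum_{i=1}^p\big(\chi_i(\vartheta)-\mathbb E\chi_i(\vartheta)\big)\Big|\le2\sqrt{\frac{2\log(2S)}p}\longrightarrow0 .$$
With probability tending to one, every $\vartheta$ with $|\lambda^N|\le3\sigma_c$ thus leaves at least $\phi_0hp/2$ blocks $h$-wrong.

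Now let $\lambda^N>3\sigma_c$. With probability tending to one, at least $0.9p$ costs exceed $-2\sigma_c$, and these blocks have $\lambda^N+c_i\ge h$. Either $0.1p$ of them are $h$-wrong, or $\sum_i\tilde y_i^N\ge0.6p\ge b+0.1p$. The case $\lambda^N<-3\sigma_c$ is symmetric.

Since $p/q\ge1/2$, (5.3) gives in all cases
$$R_N^2\ge\min\Big\{\frac{\phi_0h^3}{4},\ \frac{h^2}{20},\ \frac1{400}\Big\}.$$
As $\sigma/(8(N+1))\le h\le1$, this proves (3.3). ∎

### 5.3 Proof of Theorem 3.2

Let $\nu=\eta/22$, $x=\varepsilon^{-2/3}/q$ and $M=q\min\{x,1\}$. We use two starting points.

*The equal-share point.* Apply part 1 of Theorem 3.3 with failure probability $10\nu$, and let $\kappa_1\le1$ be its constant. Take $N+1=\lfloor\kappa_1M/2\rfloor$. For large $p$ and small $\varepsilon$, this number is at least $1$ and at least $\kappa_1M/4$. Then (3.3) gives $R_N>\varepsilon$. Because the residual is nonincreasing, at least $\kappa_1M/4$ iterations are needed.

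*A point near the solution.* Let $i_*$ be the block of rank $j$. With probability at least $1-12\nu$,
$$|\lambda^*|\le2\sigma_c,\qquad|\lambda^*+c_i|\ge\frac{2\nu\sigma_c}q\quad(1\le i\le p,\ i\ne i_*),\qquad|y_{i_*}^*|\le1-\nu.\tag{5.4}$$
The first two statements come from Lemma 5.1 with $n=1$. The third fails only if $b+p$ is within $\nu$ of an even integer. The probability of this tends to $\nu$ as $p\to\infty$, so it is at most $2\nu$ for large $p$.

Consider states of the form
$$y_{i_*}=y_{i_*}^*+pu,\qquad y_i=y_i^*-u\quad(0\le i\le p,\ i\ne i_*),\qquad\lambda=\lambda^*+w,$$
with $u,w\in\mathbb R$. They satisfy $Z^2:=\|z-z^*\|^2=pu^2+w^2$. If $Z\le\nu\sigma/q$, then $|w-u|\le2\nu\sigma_c/q$ and $|pu+w|\le\sqrt q\,Z\le\nu$. By (5.4),
$$\tilde y_i=y_i^*\quad(i\ne i_*),\qquad\tilde y_{i_*}=y_{i_*}^*+pu+w .$$
The squared residual is therefore $Z^2/q$. The next state has the same form, with
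$$u^+=u+\frac\alpha q(w-u),\qquad w^+=w-\frac\alpha q(pu+w).$$
Expanding the squares gives $(Z^+)^2=(1-\gamma/q)Z^2$. By induction,
$$R_N^2=\frac{Z_0^2}q\Big(1-\frac\gamma q\Big)^N.\tag{5.5}$$
Choose $Z_0=\nu\sigma/q$. Since $\gamma\le1$ and $q\ge3$, we have $R_N\ge\nu\sigma q^{-3/2}e^{-N/q}$. At least $q\log(\nu\sigma x^{3/2})$ iterations are needed.

Both events hold together with probability at least $1-\eta$, and then both starting points are $L$-admissible. Let $x_0=4/(\nu\sigma)^2$. If $x\ge x_0$, then $\nu\sigma x^{3/2}\ge1+x$, and the second point needs at least $\mathcal N(\varepsilon,p)$ iterations. If $x<x_0$, then $\mathcal N(\varepsilon,p)\le qx\le x_0M$, and the first point needs at least $\kappa_1\mathcal N(\varepsilon,p)/(4x_0)$ iterations. ∎

**Remark 4.** The same computation shows that Theorem 3.1 fails without the perturbation. Take $m=1$, $A_i=1$, zero costs, $b=0$, and $\mathcal X_i=\{0\}$ for $i\ge2$. Let $p=N$.

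If $\mathcal X_1=\mathbb R$, then (5.5) holds for every $Z_0$, and $R_N^2\ge Z_0^2/(e(N+1))$. So the order in (1.4) is sharp in the generality of [15]. If $\mathcal X_1=[-1,1]$, then (A1) holds and we may take $Z_0=q^{-1/2}$. This gives $R_N\ge1/(\sqrt e\,(N+1))$, which excludes a uniform bound of order $N^{-3/2}$.

## 6 Conclusions

For separable convex programs with bounded blocks and Gaussian perturbations of the linear terms and the right-hand side, the point-wise complexity of the rank-two relaxed parallel splitting ALM from admissible starting points has the exact order $p\log(1+\varepsilon^{-2/3}/p)$. The improvement over $\varepsilon^{-2}$ requires no change to the method. For fixed penalty and prescribed step sizes in $[0,2]$, corrections in a fixed subspace of dimension $o(p)$ cannot lower the exponent $2/3$ uniformly in $p$.

Sharpness is claimed only in $\varepsilon$ and $p$, and the lower bounds use one constraint. We have not optimized the polynomial dependence on $m$, $L$, $1/\sigma$ and $1/\eta$. The least-squares exchange problem tested in [15] has unbounded blocks and is not covered by (A1).
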